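# Mixed 0-1 linear programs under growing objective uncertainty: A sharp threshold for monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the tight upper bound on the expected optimal value of a mixed 0-1 linear program whose $n$ random objective coefficients are nonnegative, with given means and second moments. We ask whether this bound grows when the covariance matrix grows in the semidefinite order. Let $\theta$ be the sum, over the coefficients, of the variance divided by the second moment. If $\theta\le1$ at the larger matrix, the answer is yes for every program, and the doubly nonnegative relaxation is exact for the highest order statistic. For every $\delta>0$, the answer can be no with $\theta\le1+\delta$. Exact evaluation of the bound for the highest order statistic is then NP-hard, even when the moments come from a given finite distribution. For moments in the interior of the feasible set, the increments that never lower the bound of any program are exactly the sums of a completely positive and a scaled diagonally dominant matrix. Finally, with $\theta$ unrestricted and for infinitely many $n$, doubling the covariance matrix can divide the bound on the expected maximum by $n-O(\sqrt n)$. A factor above $n$ is impossible.

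**Keywords.** Mixed 0-1 linear program; Moment bound; Completely positive program; Monotonicity

## 1. Introduction

Let $Z(\tilde c)$ be the optimal value of a mixed 0-1 linear program in maximization form with random objective coefficients $\tilde c\in\mathbb R^n_+$. Natarajan, Teo and Zheng [13] studied the bound

$$Z_P(\mu,\Sigma)=\sup\left\{\mathbf E[Z(\tilde c)]:\ \tilde c\ge0,\ \mathbf E[\tilde c]=\mu,\ \mathbf E[\tilde c\tilde c^T]=\Sigma\right\}$$

through a completely positive program. In one of their experiments, $Z$ is the *highest order statistic* $\max_jc_j$, and the covariance matrix is scaled up step by step to represent growing uncertainty. This suggests a question. Does more variance always raise the worst case? That is, if both moment pairs are feasible, does $\Sigma'\preceq\Sigma$ imply $Z_P(\mu,\Sigma')\le Z_P(\mu,\Sigma)$?

Without the sign constraint it does, since one can add independent noise and apply Jensen's inequality. With the sign constraint, the noise may not fit inside the orthant. The question also matters for computation. For the highest order statistic, the relaxation solved in [13] turns out to equal the largest bound over all $\Sigma'\preceq\Sigma$. It is therefore exact precisely when no smaller matrix gives a larger bound.

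The answer depends on

$$\theta(\mu,\Sigma)=\sum_{j=1}^n\frac{\operatorname{Var}(\tilde c_j)}{\mathbf E[\tilde c_j^2]}=n-\sum_{j=1}^n\frac{\mu_j^2}{\Sigma_{jj}}.$$

Our results are as follows.

1. If $\theta(\mu,\Sigma)\le1$, the answer is yes for every program and every correlation structure. The bound is attained and equals the value of a semidefinite program. It can be computed to any accuracy in polynomial time when the affine pieces of $Z$ are listed (Theorem 3.3).
2. The constant 1 is sharp. For $\theta\le1+\delta$, monotonicity can fail and exact evaluation is NP-hard, already for the highest order statistic (Theorem 3.5).
3. In the interior of the feasible set, we characterize the increments $\Sigma-\Sigma'$ for which the answer is always yes (Theorem 4.2), and the pairs $(\mu,\Sigma)$ for which it is always yes (Theorem 4.4).
4. For infinitely many $n$, doubling the covariance matrix can divide the bound on the highest order statistic by $n-O(\sqrt n)$. The relaxation of [13] then errs by at least this factor (Theorem 5.1).

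**Structure of the paper.** Related work is discussed in §2. The threshold is established in §3 and the two characterizations in §4. Order statistics and project networks are treated in §5, and §6 concludes.

**Notations and Definitions.** Random quantities carry a tilde. We write $e$ for the vector of ones, $e_j$ for a unit vector, $A\bullet B=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\ge$ is entrywise and $\succeq$ is the semidefinite order. The cone $\mathcal{CP}_n$ of *completely positive* matrices is generated by the matrices $dd^T$ with $d\ge0$. The cone $\mathcal{SDD}_n$ of *scaled diagonally dominant* matrices is generated by the matrices $dd^T$ in which $d$ has at most two nonzero entries [3]. A symmetric matrix $W$ is *copositive* if $d^TWd\ge0$ for all $d\ge0$.

## 2. Literature Review

### 2.1. Related Moment Models

When the support is $\mathbb R^n$, the bound for a listed maximum of affine functions is a semidefinite program [1]. When the support is $\mathbb R^n_+$, even feasibility of the moments is NP-hard to decide [2, 8]. The feasible covariance matrices on polyhedral supports were studied in [12].

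Tractability has mostly been recovered by changing the model. Delage and Ye [6] replace the second moment equality by an upper bound in the semidefinite order. Burer, Natarajan and Willemsen [5] and Unluturk, Padmanabhan and Natarajan [18] use entrywise lower bounds on the cross moments. We keep the equality and determine when the first of these changes loses nothing. We are not aware of an earlier exactness criterion of this kind in arbitrary dimension. Our hard instances come with a feasible distribution, so their difficulty does not lie in testing feasibility.

### 2.2. Completely Positive Programs and Mean-Preserving Spreads

Building on Burer [4], the authors of [13] show that their completely positive program gives the tight bound when the second moment matrix is only bounded above in the completely positive order. Increments in $\mathcal{CP}_n$ therefore never lower its value. Theorem 4.2 finds all increments with this property.

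Our basic tool is the mean-preserving spread [16]. Its two-coordinate form is the pivotal step of Deville and Tillé [7]. The matrix fact underlying Proposition 4.1 is dual to a known one: a copositive matrix remains copositive when its entries $W_{ij}$ are truncated at $\sqrt{W_{ii}W_{jj}}$ [11, 10]. We also borrow a reduction of Pardalos and Vavasis [14] in §3.3 and the product penalty of Rosenberg [15] in §5.2.

## 3. The Threshold for Monotonicity

### 3.1. Problem Notations and Assumptions

We make two assumptions throughout.

**(A1)** The mean satisfies $\mu>0$, and $\Sigma\succeq\mu\mu^T$.

**(A2)** The program has a nonempty bounded feasible region. Besides the $n$ random coefficients it may have fixed nonnegative ones, as in [13, §4.3].

Under (A2), the optimal value is a maximum of finitely many affine *pieces*,

$$Z(c)=\max_{k=1,\dots,K}\ (a_k^Tc+b_k).\tag{3.1}$$

Conversely, if all $a_k\ge0$ and $b_k\ge0$, then (3.1) is the value of the linear program
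$$\max\Big\{c^Tx+\sum_k b_k\lambda_k:\ x=\sum_k\lambda_ka_k,\ e^T\lambda=1,\ \lambda\ge0\Big\}.$$
Adding an affine function to $Z$ shifts all the bounds below by the same constant. We may thus treat every function (3.1) as a program.

The moment pairs of nonnegative random vectors form the convex set
$$\mathcal M=\operatorname{conv}\{(z,zz^T):z\ge0\}.$$
We call these pairs *feasible*. Besides $Z_P$, we use two other suprema of $\mathbf E[Z(\tilde c)]$ over nonnegative $\tilde c$ with mean $\mu$:

- $Z_C(\mu,\Sigma)$, under the constraint $\Sigma-\mathbf E[\tilde c\tilde c^T]\in\mathcal{CP}_n$;
- $Z_L(\mu,\Sigma)$, under the constraint $\Sigma-\mathbf E[\tilde c\tilde c^T]\succeq0$.

On $\mathcal M$, all three are finite and concave, and $Z_P\le Z_C\le Z_L$. By [13, Corollary 3.4], $Z_C$ is the optimal value of the completely positive program of that paper. Since $Z_L(\mu,\Sigma)$ is the supremum of $Z_P(\mu,\Sigma')$ over feasible $\Sigma'\preceq\Sigma$, our question is whether $Z_P=Z_L$.

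For a quadratic $q(c)=w_0+w^Tc+c^TWc$, put $q[\mu,\Sigma]=w_0+w^T\mu+W\bullet\Sigma$. By separation, $(\mu,\Sigma)\in\operatorname{int}\mathcal M$ if and only if $q[\mu,\Sigma]>0$ for every nonzero $q$ that is nonnegative on $\mathbb R^n_+$. The following duality statement is standard.

**Proposition 3.1.** *If $q\ge Z$ on $\mathbb R^n_+$, then $W$ is copositive and $Z_C(\mu,\Sigma)\le q[\mu,\Sigma]$. If $(\mu,\Sigma)\in\operatorname{int}\mathcal M$, some such $q$ has $q[\mu,\Sigma]=Z_P(\mu,\Sigma)$, and hence $Z_P=Z_C$.*

*Proof.* The quadratic $q$ lies above an affine function on the orthant, so $W$ is copositive. Taking expectations gives the inequality. At an interior point, the concave function $Z_P$ has a supporting affine function. Its value at $(z,zz^T)$ is a quadratic $q(z)\ge Z(z)$. ∎

**Remark.** Theorem 3.3 of [13] asserts $Z_P=Z_C$ on all of $\mathcal M$. We do not use it, because it can fail on the boundary. Let
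$$\psi(\tau)=\Big(\tau^2+\tau,\ 3\tau^2-3\tau,\ \tfrac{(\tau+1)(\tau+2)}4,\ \tfrac{(\tau-1)(\tau-2)}4,\ \tfrac{2+\tau}4,\ \tfrac{2-\tau}4\Big).$$
Take the moments of $\psi(\tilde\tau)$, where $\tilde\tau=-2,0,2$ with probabilities $\frac18,\frac68,\frac18$. Any vector with these moments lies in the plane obtained by replacing $\tau^2$ with a free variable $\omega$. Nonnegativity gives $|\tau|\le2$ and $\omega\ge\tau^2$, with equality only at integers. The moments force equality, and four moments determine a law on five points. So the law is unique, and $Z_P=27/8$ for the highest order statistic. The uniform law on $\tau=\pm1$ has the same first three moments and a smaller fourth moment. It is admissible for $Z_C$ and gives $Z_C\ge4$.

We use one operation repeatedly. Let $z\ge0$, and let $d$ have entries of both signs. Then $\{s:z+sd\ge0\}$ is a bounded interval $[-\alpha,\beta]$. To *split $z$ along $d$* is to replace it by $z+\tilde\xi d$, where $\tilde\xi$ has mean zero and takes values in $\{-\alpha,\beta\}$. The result always has a zero coordinate, and $\mathbf E[\tilde\xi^2]=\alpha\beta$. By Jensen's inequality, splitting cannot lower the expectation of $Z$.

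### 3.2. Formulation

Let $Y$ have rows $y_1^T,\dots,y_K^T$, and consider the semidefinite program

$$\text{(L)}\qquad\max\Big\{\sum_k(a_k^Ty_k+b_kp_k):\ e^Tp=1,\ \sum_ky_k=\mu,\ Y\ge0,\ \begin{pmatrix}\Sigma&Y^T\\Y&\operatorname{Diag}(p)\end{pmatrix}\succeq0\Big\}.$$

For the highest order statistic, the doubly nonnegative relaxation used in [13] is

$$Z_D=\max\Big\{\operatorname{tr}Y:\ e^Tp=e^TXe=1,\ \begin{pmatrix}1&\mu^T&p^T\\\mu&\Sigma&Y^T\\p&Y&X\end{pmatrix}\text{ is positive semidefinite and nonnegative}\Big\}.$$

The first part of the next proposition is the usual conditioning argument; compare [1, 6].

**Proposition 3.2.** *The bound $Z_L$ is the value of (L), and it is attained by a finitely supported distribution. For the highest order statistic and $(\mu,\Sigma)\in\mathcal M$, we have $Z_D=Z_L$.*

*Proof.* Let $\tilde c$ be admissible for $Z_L$, and let $\tilde\chi$ be the unit vector indicating a maximizing piece. Then $p=\mathbf E[\tilde\chi]$ and $Y=\mathbf E[\tilde\chi\tilde c^T]$ are feasible for (L), with value $\mathbf E[Z(\tilde c)]$. With $X=\operatorname{Diag}(p)$, they are also feasible for the program defining $Z_D$.

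Conversely, (L) has an optimal solution by compactness, and $y_k=0$ whenever $p_k=0$. Put mass $p_k$ at $y_k/p_k$. This distribution is admissible by the Schur complement, and its value is at least that of (L).

Finally, take a feasible solution of the program defining $Z_D$. The quadratic form of its matrix vanishes at $(-1,0,e)$, so this vector lies in the kernel. Thus $Y^Te=\mu$ and $Xe=p$. Since $X\ge0$, the matrix $\operatorname{Diag}(p)-X$ is a graph Laplacian and is positive semidefinite. Hence $(p,Y)$ is feasible for (L). ∎

The matrix inequality in (L) can be written as
$$\sum_k (y_k-p_k\mu)(y_k-p_k\mu)^T/p_k\preceq\Sigma-\mu\mu^T.$$
It confines each $y_k-p_k\mu$ to the range of the covariance matrix. For rational data, work in the affine space cut out by this condition and the equations of (L). There the feasible set is bounded, and it contains a ball around $(p_k,y_k)=(1,\mu)/K$ whose radius has polynomial bit length. The ellipsoid method [9] therefore solves (L) to accuracy $\zeta$ in time polynomial in $\log(1/\zeta)$ and the input size, including the list of pieces.

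**Theorem 3.3.** *Assume (A1), (A2) and $\theta(\mu,\Sigma)\le1$. Then $(\mu,\Sigma)$ is feasible and*
$$Z_P(\mu,\Sigma)=Z_C(\mu,\Sigma)=Z_L(\mu,\Sigma).$$
*The bound is attained by a finitely supported distribution with exactly these moments. In particular, no feasible $\Sigma'\preceq\Sigma$ gives a larger bound, and $Z_D$ is exact for the highest order statistic.*

*Proof.* **Step 1: Mass in the open orthant.** Let $\tilde c\ge0$ have mean $\mu$ and second moment matrix $\Sigma'\preceq\Sigma$, with $\Sigma'\ne\Sigma$. Then $\Sigma'_{jj}\le\Sigma_{jj}$ for all $j$, and at least one inequality is strict. By Cauchy–Schwarz,
$$\sum_j\mathbf P(\tilde c_j>0)\ge\sum_j\frac{\mu_j^2}{\Sigma'_{jj}}>n-\theta\ge n-1.$$
Hence $\mathbf P(\tilde c>0)>0$.

**Step 2: Adding a matrix of rank one.** Let $\tilde c\ge0$ be finitely supported with mean $\mu$. Suppose that $\mathbf E[\tilde c\tilde c^T]+dd^T\preceq\Sigma$ for some $d\ne0$. We construct a finitely supported $\tilde\xi$ with
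$$\tilde c+\tilde\xi d\ge0,\qquad\mathbf E[\tilde\xi\mid\tilde c]=0,\qquad\mathbf E[\tilde\xi^2]=1.$$

Suppose first that $d$ or $-d$ is nonnegative. By Step 1, there is an atom $z>0$. It can move a positive distance in one direction and any distance in the other. A two-point spread of this atom therefore gives any desired variance.

Otherwise, split every atom along $d$, obtaining $\tilde c+\tilde\xi_0d$. This vector always has a zero coordinate. Its second moment matrix is $\mathbf E[\tilde c\tilde c^T]+s\,dd^T$, where $s=\mathbf E[\tilde\xi_0^2]$. Step 1 rules out $s<1$, so we can take $\tilde\xi=\tilde\xi_0/\sqrt s$.

**Step 3: Restoring the moments.** Start from the distribution attaining $Z_L$ in Proposition 3.2. Write $\Sigma-\mathbf E[\tilde c\tilde c^T]$ as a sum of matrices $dd^T$, and apply Step 2 to each in turn. The final distribution has moments $(\mu,\Sigma)$. By Jensen's inequality, its value is at least $Z_L$. ∎

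### 3.3. Tightness

To show that the threshold is sharp, we construct programs whose bound is governed by a prescribed indefinite matrix.

**Proposition 3.4.** *Suppose that $c^TWc\ge\beta\|c\|^2$ on $\mathbb R^n_+$, where $\beta>0$. Let $z\ge0$ vanish on an index set $J$, and suppose that deleting the rows and columns $J$ from $W$ leaves a positive semidefinite matrix. If $\kappa\ge6\|W\|^2\|z\|/\beta$, then*
$$\ell_z(c)=2z^TWc-z^TWz-\kappa\sum_{j\in J}c_j$$
*satisfies $\ell_z(c)\le c^TWc$ on $\mathbb R^n_+$, with equality at $z$.*

*Proof.* Put $d=c-z$. We must show that $d^TWd+\kappa\sum_{J}c_j\ge0$. If $\|c\|\ge2\|W\|\|z\|/\beta$, then
$$d^TWd\ge\beta\|c\|^2-2\|W\|\|z\|\|c\|\ge0.$$
Otherwise $\|d\|\le3\|W\|\|z\|/\beta$. Write $d=d'+d''$, where $d''$ is the part supported on $J$. Then
$$d^TWd=d'^TWd'+d''^TW(d+d')\ge-2\|W\|\|d\|\|d''\|\ge-\kappa\sum_{j\in J}c_j.\qquad∎$$

Suppose that every point of a finite set $S$ satisfies these hypotheses, and put $Z^W=\max_{z\in S}\ell_z$. By Proposition 3.1, the bounds for $Z^W$ satisfy

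$$\begin{aligned}Z_C(\mu,\Sigma)&\le W\bullet\Sigma&&\text{on }\mathcal M,\\ Z_P(\mu,\Sigma)&=W\bullet\Sigma&&\text{if }(\mu,\Sigma)\text{ are the moments of a law on }S.\end{aligned}\tag{3.2}$$

**Theorem 3.5.** *Fix $\delta>0$. Consider the highest order statistic, where $(\mu,\Sigma)$ are the moments of an explicitly given, finitely supported, rational nonnegative distribution, and $\theta(\mu,\Sigma)\le1+\delta$.*

*(i) There are an instance and a feasible $\Sigma'\preceq\Sigma$ with $Z_P(\mu,\Sigma')>Z_C(\mu,\Sigma)$. In particular, $Z_D>Z_C$.*

*(ii) It is NP-hard to decide whether $Z_P$ exceeds a given rational number, and likewise for $Z_C$. Unless P = NP, neither can be computed to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.*

*Proof.* We first prove both parts for functions of the form (3.1), with $\theta\le1+\delta/2$.

**Step 1: A distribution on three facets.** For $n\ge3$ and rational $0<\eta\le\delta/(8n)$, let
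$$S=\{e-e_j+\eta s:\ j\in\{1,2,3\},\ s\in\mathbb Z^n_+,\ s_j=0,\ e^Ts\le2\}.$$
Let $(\mu,\Sigma)$ be the moments of the uniform law on $S$. Each point has exactly one zero coordinate, and its other coordinates lie in $[1,1+2\eta]$. Hence $\mu_j^2/\Sigma_{jj}\ge(1-4\eta)\mathbf P(\tilde c_j>0)$. Summing gives $\theta\le1+4n\eta\le1+\delta/2$.

A quadratic that vanishes on $S$ vanishes on the three hyperplanes $c_1=0$, $c_2=0$ and $c_3=0$, so it is zero. The triples $(1,z,zz^T)$, $z\in S$, therefore span the whole space. Every small change of the moments can be realized by reweighting $S$.

**Step 2: Failure of monotonicity.** Take $n=3$, $v=(1,1,-1)^T$ and $W=\frac52I-vv^T$. We have $(v^Tc)^2\le2\|c\|^2$ on the orthant and on each coordinate hyperplane. So Proposition 3.4 applies to every point of $S$. For small $s>0$, a reweighting of $S$ has moments $(\mu,\Sigma')$ with $\Sigma'=\Sigma-svv^T$. Since $v^TWv<0$, (3.2) gives
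$$Z_P(\mu,\Sigma')=W\bullet\Sigma'>W\bullet\Sigma\ge Z_C(\mu,\Sigma).$$

**Step 3: A hard quadratic.** We adapt the construction of [14]. Take a Subset Sum instance with positive integers $g_1,\dots,g_N$ and an integer target $0\le g_0\le\sum_ig_i$. Consider the nonempty polytope
$$x_i,\,y_{ij}\in[0,1],\qquad\sum_i g_ix_i=g_0,\qquad y_{ij}\ge x_i+x_j-1\ \ (i<j),\qquad z_1=z_2=z_3=\sum_i9^ix_i.$$
Define $f=\sum_i81^ix_i+2\sum_{i<j}9^{i+j}y_{ij}-z_1^2$. On the polytope,
$$f=\sum_j81^jx_j(1-x_j)-2\sum_{i<j}9^{i+j}(x_ix_j-y_{ij}).$$
Let $\rho_j=\min(x_j,1-x_j)$. Then $x_j(1-x_j)\ge\rho_j/2$ and $x_ix_j-y_{ij}\le\rho_j$. Thus $f\ge\sum_j81^j\rho_j/4\ge\sum_j\rho_j$.

If the instance is solvable, then $f(z^*)=0$ at an integer point $z^*$ of the polytope. If it is not, rounding $x$ misses the target by at least one. In that case $f\ge\gamma:=1/\max_{i\ge1}g_i$ on the polytope.

Add slack variables to write the polytope as $\{z\in\mathbb R^n_+:Az=b\}$, keeping $z_1-z_2=0$ and $z_1-z_3=0$ among the rows. Hoffman's error bound, in the subdeterminant form of [17, Theorem 10.5], gives an explicit $h\ge1$ of polynomial bit length with the following property. For $b'\in\{b,0\}$, every $z\ge0$ is within distance $h\|Az-b'\|$ of $\{z'\ge0:Az'=b'\}$. For $b'=0$, this set is $\{0\}$.

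Let $\omega$ be an integer of polynomial bit length bounding $\|\nabla f\|$ on the polytope, and put
$$\lambda=h^2(2+\omega^2/\gamma),\qquad F(z)=f(z)+\lambda\|Az-b\|^2.$$
If $z\ge0$ is at distance $s$ from the polytope, then
$$F(z)\ge\min f-\omega s-s^2+(2+\omega^2/\gamma)s^2\ge\min f-\gamma/4,$$
where the minimum is over the polytope.

The quadratic part of $F$ has matrix $W=\lambda A^TA-e_1e_1^T$. It satisfies $z^TWz\ge\|z\|^2$ on the orthant. On each hyperplane $z_j=0$ with $j\le3$, we have $\lambda\|Az\|^2\ge z_1^2$, so the form is nonnegative there. Proposition 3.4 applies to every point of $S$.

**Step 4: Detecting a solution.** The function $\ell^*(c)=c^TWc-F(c)+\gamma/2$ is affine. Put $Z=\max(Z^W,\ell^*)$. Its pieces can be listed in polynomial time.

If the instance is not solvable, then $Z(c)\le c^TWc$ on the orthant, with equality on $S$. Hence $Z_P=Z_C=W\bullet\Sigma$.

If it is solvable, then $Z(z^*)\ge z^{*T}Wz^*+\gamma/2$. By Step 1, $(1,z^*,z^*z^{*T})$ is a linear combination of the triples $(1,z,zz^T)$, $z\in S$, with coefficients of polynomial bit length. We can therefore put a mass $\pi=2^{-\mathrm{poly}}$ at $z^*$ and reweight $S$ without changing the moments. This gives $Z_P\ge W\bullet\Sigma+\pi\gamma/2$.

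**Step 5: Passing to the highest order statistic.** Add an affine function to $Z$ so that every piece $\ell_k(c)=a_k^Tc+b_k$ has $a_k\ge e$. Choose its constant term so large that every $b_k\ge0$ and
$$\sum_k\operatorname{Var}(\ell_k(\tilde c))/\mathbf E[\ell_k(\tilde c)^2]\le\delta/2.$$
The extended vector $(\tilde c,\ell_1(\tilde c),\dots,\ell_K(\tilde c))$ is nonnegative, has $\theta\le1+\delta$, and has largest entry $Z(\tilde c)$.

Any vector with the same mean and no larger covariance matrix satisfies the same affine relations almost surely. So the extension preserves $Z_P$ and does not increase $Z_C$. It also preserves the relation $\Sigma'\preceq\Sigma$. Both parts follow. ∎

## 4. Extensions

### 4.1. Increments That Never Lower the Bound

We now drop the restriction on $\theta$ and restrict the increment instead. Let
$$\mathcal K_n=\mathcal{CP}_n+\mathcal{SDD}_n.$$
This cone is closed, since it is generated by a compact set of matrices of trace one. It equals the positive semidefinite cone for $n\le2$. For $n\ge3$, it omits $vv^T$ with $v=e_1+e_2-e_3$.

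**Proposition 4.1.** *Let $\tilde c\ge0$ satisfy $\Sigma-\mathbf E[\tilde c\tilde c^T]\in\mathcal{CP}_n$. Let $H\in\mathcal K_n$, with $\Sigma+H\ge0$. Then there is $\tilde c'\ge0$ with $\mathbf E[\tilde c'\mid\tilde c]=\tilde c$ and $\Sigma+H-\mathbf E[\tilde c'\tilde c'^T]\in\mathcal{CP}_n$.*

*Proof.* Write $H$ as a completely positive matrix plus terms $dd^T$, where $d=\alpha e_i-\beta e_j$ with $i\ne j$ and $\alpha,\beta>0$. Adding the completely positive part requires no change to $\tilde c$. Add the other terms one at a time. The off-diagonal entries decrease towards those of $\Sigma+H$, so they remain nonnegative. It is thus enough to treat $H=dd^T$ with $\Sigma_{ij}\ge\alpha\beta$.

Given $z\ge0$, split it along $d$ with probability $\alpha\beta/\Sigma_{ij}$, and otherwise leave it unchanged. The result $\tilde z'$ has mean $z$ and satisfies
$$\mathbf E[\tilde z'\tilde z'^T]=zz^T+\frac{z_iz_j}{\Sigma_{ij}}\,dd^T.$$
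Write $\Sigma=\mathbf E[\tilde c\tilde c^T]+\sum_lw_lw_l^T$ with $w_l\ge0$. Apply the operation to $\tilde c$ and to each $w_l$. The added coefficients of $dd^T$ sum to one, so
$$\Sigma+dd^T=\mathbf E[\tilde c'\tilde c'^T]+\sum_l\mathbf E[\tilde w_l'\tilde w_l'^T].$$
The last sum is completely positive. ∎

**Theorem 4.2.** *For a symmetric matrix $H$, the following are equivalent.*

*(a) $H\in\mathcal K_n$.*

*(b) For every program, $Z_C(\mu,\Sigma+H)\ge Z_C(\mu,\Sigma)$ whenever both pairs lie in $\mathcal M$.*

*(c) For every program, $Z_P(\mu,\Sigma+H)\ge Z_P(\mu,\Sigma)$ whenever both pairs lie in $\operatorname{int}\mathcal M$.*

*Proof.* Proposition 4.1 and Jensen's inequality show that (a) implies (b). Proposition 3.1 shows that (b) implies (c).

Suppose that $H\notin\mathcal K_n$. By separation, there is a copositive $W$ with $W\bullet H<0$ whose principal submatrices of order two are positive semidefinite. After adding a small multiple of $I$, we may assume that $c^TWc\ge\beta\|c\|^2$ on the orthant for some $\beta>0$.

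Let $(\mu,\Sigma)$ be the moments of the uniform law on $S=\{Rs:s\in\mathbb Z^n_+,\ e^Ts\le2\}$. No nonzero quadratic vanishes on $S$, so this pair is interior. The map $(\mu,\Sigma)\mapsto(\mu/R,\Sigma/R^2)$ preserves $\mathcal M$. Hence $(\mu,\Sigma+H)$ is also interior when $R$ is large.

Each point of $S$ has at most two nonzero coordinates, so Proposition 3.4 applies. For $Z^W$, (3.2) gives
$$Z_P(\mu,\Sigma+H)\le W\bullet(\Sigma+H)<W\bullet\Sigma=Z_P(\mu,\Sigma).$$
Thus (c) fails. ∎

**Corollary 4.3.** *Let $C\in\mathcal K_n$. For every program, $Z_C(\mu,\mu\mu^T+\epsilon^2C)$ is finite and nondecreasing in $\epsilon\ge0$ for as long as $\mu\mu^T+\epsilon^2C\ge0$.*

*Proof.* Apply Proposition 4.1, starting from the constant vector $\mu$. ∎

This covers every covariance matrix with nonpositive off-diagonal entries, since such matrices are scaled diagonally dominant [3].

### 4.2. Moments at Which Every Bound Is Monotone

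The test $\theta\le1$ ignores the cross moments. The exact condition involves the moment pairs of distributions on the boundary of the orthant,
$$\mathcal B=\operatorname{conv}\{(z,zz^T):z\ge0,\ \min_jz_j=0\}.$$

**Theorem 4.4.** *Let $(\mu,\Sigma)\in\operatorname{int}\mathcal M$. Then $Z_P(\mu,\Sigma)=Z_L(\mu,\Sigma)$ for every program if and only if $(\mu,\Sigma)\notin\operatorname{int}\mathcal B$.*

*Proof.* Suppose that $(\mu,\Sigma)\in\operatorname{int}\mathcal B$. Then $n\ge3$, since otherwise $\mathcal B$ has empty interior. Put $v=(1,\dots,1,-1)^T$ and $W=(n-\frac12)I-vv^T$, so that $v^TWv<0$. We have $(v^Tc)^2\le(n-1)\|c\|^2$ on the orthant and on every coordinate hyperplane.

For small $s>0$, the pair $(\mu,\Sigma-svv^T)$ belongs to a law on a finite subset $S$ of the boundary. Proposition 3.4 applies to $S$, and (3.2) gives
$$Z_L(\mu,\Sigma)\ge W\bullet(\Sigma-svv^T)>W\bullet\Sigma\ge Z_P(\mu,\Sigma).$$

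Next suppose that $(\mu,\Sigma)\notin\overline{\mathcal B}$. Take $q\ge Z$ with $q[\mu,\Sigma]=Z_P$, as in Proposition 3.1. We claim that $W\succeq0$, which implies $Z_L\le q[\mu,\Sigma]=Z_P$.

If not, choose $v$ with $v^TWv<0$. Since $W$ is copositive, $v$ has entries of both signs. Take a law with moments $(\mu,\Sigma)$ and value at least $Z_P-\zeta$, and split all its points along $v$. The new law has moments $(\mu,\Sigma+svv^T)\in\mathcal B$ for some $s\ge0$, and
$$Z_P-\zeta\le q[\mu,\Sigma+svv^T]=Z_P+s\,v^TWv.$$
As $\zeta\downarrow0$, this forces $s\to0$. Hence $(\mu,\Sigma)\in\overline{\mathcal B}$, a contradiction.

Finally, $\mathcal B$ is convex, so every point outside $\operatorname{int}\mathcal B$ is a limit of points outside $\overline{\mathcal B}$. The concave functions $Z_P$ and $Z_L$ are continuous on $\operatorname{int}\mathcal M$, and their equality passes to the limit. ∎

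**Remark.** The theorem yields a test that uses the correlations. Let $n\ge3$ and $G_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. By Cauchy–Schwarz, $u^T\Sigma u\le(n-1)\sum_ju_j^2\Sigma_{jj}$ on $\mathcal B$. For $u\ne0$, the inequality is strict on $\operatorname{int}\mathcal B$. So $\lambda_{\max}(G)\ge n-1$ ensures $Z_P=Z_L$ at interior moments. Since $\lambda_{\max}(G)\ge n-\theta$, this includes the case $\theta\le1$. It also admits strongly correlated coefficients with large variances.

## 5. Applications

### 5.1. Stochastic Sensitivity Analysis

The experiment in [13, §5.1] concerns the highest order statistic with $n=10$ and $\Sigma=\mu\mu^T+\epsilon^2C$, where $C$ is a correlation matrix. Its means satisfy $\sum_{j\le9}\mu_j^{-2}<0.095$ and $\mu_{10}=0.3701$. For $\epsilon\le1$, we get $\theta<0.095+0.880<1$. By Theorem 3.3, the optimal value of the relaxation is the exact bound in this range, for every $C$.

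The two matrices $C$ used there lie in $\mathcal K_{10}$. Each of their diagonal blocks either has order at most two or is doubly nonnegative of order three, and hence completely positive. Also, $\Sigma\ge0$ for $\epsilon\le20$. By Corollary 4.3, $Z_C$ is nondecreasing over the whole range of that experiment.

### 5.2. Collapse of the Bound on the Highest Order Statistic

For the highest order statistic and any feasible moments,
$$\max_j\mu_j\le Z_P\le Z_D\le\sum_j\mu_j.$$
Thus neither a change of covariance nor the relaxation can alter the bound by a factor above $n$. With other data, the experiment of §5.1 comes close to this limit. The bound rises almost to the upper extreme and then falls almost to the lower one.

**Theorem 5.1.** *Let $m\ge5$ and $n=m^2+6m+4$. There are $\mu>0$ and $C\succ0$ such that $(\mu,\mu\mu^T+\epsilon^2C)\in\operatorname{int}\mathcal M$ for $0<\epsilon\le1$, and the bound $V(\epsilon)=Z_P(\mu,\mu\mu^T+\epsilon^2C)$ on the highest order statistic satisfies*
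$$V(0)=1,\qquad V(1/\sqrt2)\ge m^2,\qquad V(1)\le(1-4/m)^{-2}+2/m.$$
*At $\epsilon=1$, we therefore have $Z_D/Z_P\ge n-O(\sqrt n)$.*

*Proof.* **Step 1: The scenarios.** A bar denotes the average of the entries of a vector or matrix. For $\alpha,\beta\in\mathbb R$ and $u,v\in\{0,1\}^m$, put $r=2(1+\alpha)/m$ and
$$\phi(\alpha,\beta,u,v)=\big(1,\alpha,\beta,1-\alpha+\beta;\ \ u,\ e-u,\ (\bar u+r)e-u;\ \ v,\ e-v,\ (\bar v+r)e-v;\ \ uv^T\big)\in\mathbb R^n.$$
Name the coordinates of a general vector $(t,\alpha,\beta,\gamma;u,u',u'';v,v',v'';y)$.

Let $\Lambda=\{(0,0),(\frac12,0),(1,0),(0,\frac12),(0,1)\}$. Let $U$ consist of the zero vector and the 0-1 vectors with at most two zeros. Write $\phi_i$ for the value of $\phi$ at $i\in\mathcal I=\Lambda\times U\times U$, and let $\mathcal I_0$ be the subset on which $u=0$ or $v=0$. Put $\phi^*_{ab}=\phi(m,m,e_a,e_b)$. All the vectors $\phi_i$ and $\phi^*_{ab}$ are nonnegative.

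**Step 2: Two linear identities.** The vector $\phi-(0;uv^T)$ equals
$$\phi(\alpha,\beta,u,0)+\phi(\alpha,\beta,0,v)-\phi(\alpha,\beta,0,0).$$
By affine interpolation, it lies in the span of $\{\phi_i:i\in\mathcal I_0\}$. Since $\sum_{a,b}e_ae_b^T=ee^T$, there are numbers $\kappa_i$ with

$$\sum_{a,b}\phi^*_{ab}=\phi(0,0,e,e)+\sum_{i\in\mathcal I_0}\kappa_i\phi_i.\tag{5.1}$$

The partial derivatives $g=\partial_\alpha\phi$ and $h=\partial_\beta\phi$ are constant vectors with zero $y$-part. The matrix
$$\Psi=\phi\phi^T-\alpha\beta(gh^T+hg^T)$$
involves $(\alpha,\beta)$ only through $1,\alpha,\alpha^2,\beta,\beta^2$. It has degree at most two in each of $u$ and $v$. The values on $\Lambda$ determine a combination of these five monomials, and the values on $U$ determine a quadratic on $\{0,1\}^m$.

Hence every value of $\Psi$ lies in the span of the matrices $\phi_i\phi_i^T$, $i\in\mathcal I$. So do $gg^T$ and $hh^T$, which are the coefficients of $\alpha^2$ and $\beta^2$. Put $\Delta=2m^3(g-h)$. The terms in $gh^T+hg^T$ then cancel on the left of the following identity, which holds for some numbers $\lambda_i$:

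$$\tfrac12\Delta\Delta^T+2m^2\sum_{a,b}\phi^*_{ab}\phi^{*T}_{ab}=\sum_{i\in\mathcal I}\lambda_i\phi_i\phi_i^T.\tag{5.2}$$

**Step 3: The moments.** Define
$$\mu=\phi(0,0,e,e)+T\sum_{i\in\mathcal I_0}\phi_i,\qquad\Sigma_0=R\sum_{i\in\mathcal I}\phi_i\phi_i^T.$$
Every $y$-coordinate of $\mu$ equals one. Every other coordinate is positive on some $\phi_i$ with $i\in\mathcal I_0$. Choose $T>0$ so large that $T\ge\max_i\kappa_i$ and $\mu\pm\Delta\ge0$. Then take $R$ large.

We use the following construction. Suppose that $z_l\ge0$, $f_l\ge0$, $s_l>0$ and $\sum_lf_l^2/s_l\le1$. For each $l$ with $f_l>0$, put mass $f_l^2/s_l$ at $(s_l/f_l)z_l$, and put the remaining mass at zero. This law is admissible for $Z_C$ at the pair $(\sum_l f_lz_l,\ \sum_l s_lz_lz_l^T)$. In particular, for large $R$ there is an admissible law at $(\mu,\Sigma_0)$.

**Step 4: The bound at half the covariance.** By (5.1) and (5.2),
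$$\mu=\sum_{a,b}\phi^*_{ab}+\sum_{i\in\mathcal I_0}(T-\kappa_i)\phi_i,$$
$$\tfrac12(\Sigma_0+\mu\mu^T)=2m^2\sum_{a,b}\phi^*_{ab}\phi^{*T}_{ab}+\sum_{i\in\mathcal I}\big(\tfrac R2-\lambda_i\big)\phi_i\phi_i^T+\tfrac14\sum_\pm(\mu\pm\Delta)(\mu\pm\Delta)^T.$$
Apply the construction of Step 3 to these two sums. The vectors $\phi^*_{ab}$ use total probability $1/2$, and the others use less than $1/2$ when $R$ is large. The resulting admissible law has $\mathbf E[\max\tilde y_{ab}]=m^2$.

**Step 5: The bound at the full covariance.** Let $\tilde c$ be admissible for $Z_C$ at $(\mu,\Sigma_0)$. Write $\Sigma_0=\mathbf E[\tilde c\tilde c^T]+\sum_l w_lw_l^T$ with $w_l\ge0$. Suppose that a quadratic form vanishes at every $\phi_i$ and is nonnegative at $\tilde c$ and at each $w_l$. Then it vanishes at each $w_l$, and at $\tilde c$ almost surely.

Apply this to the squares of the linear forms
$$\gamma-t+\alpha-\beta,\qquad u_a+u_a'-t,\qquad u_a''+u_a-\bar u-2(t+\alpha)/m,$$
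to the products $\alpha\beta$ and $u_au_a'$, and to their analogues for $v$. We obtain $\alpha\le t$ and $u,v\in\{0,t\}^m$.

At such points, the form $y_{ab}^2-2y_{ab}(u_a+v_b-t)+u_av_b$ is nonnegative, and it vanishes exactly when $y_{ab}=\min(u_a,v_b)$. It also vanishes at every $\phi_i$. Hence $y_{ab}=\min(u_a,v_b)$ almost surely.

If $y\ne0$, then $u_a=t>0$ for some $a$. The inequality $u_a''\ge0$ gives $\bar u\ge(1-4/m)t$, and the same holds for $\bar v$. Thus $\bar y=\bar u\bar v/t\ge(1-4/m)^2\max y_{ab}$. Since $\bar y$ has mean one,
$$\mathbf E[\max\tilde y_{ab}]\le(1-4/m)^{-2}.$$

**Step 6: Moving to the interior.** Rescale the coordinates outside $y$ so that their means sum to at most $1/m$, and keep the notation $\mu,\Sigma_0$. For the highest order statistic, we now have $\max_j\mu_j=1$ and
$$Z_C\big(\mu,\tfrac12(\Sigma_0+\mu\mu^T)\big)\ge m^2,\qquad Z_C(\mu,\Sigma_0)\le(1-4/m)^{-2}+1/m.$$

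Put $C=\Sigma_0-\mu\mu^T+\zeta(I+ee^T)\succ0$, with $\zeta>0$. The added term is completely positive, so the first inequality persists. The feasible sets of the completely positive program for $Z_C$ are uniformly bounded for $\zeta\le1$, and its cone is closed. Hence its value is upper semicontinuous at $\zeta=0$. For small $\zeta$, the second bound rises by at most $1/m$.

It remains to check that the moments are interior. Let $q\ge0$ on the orthant, and let $0<\epsilon\le1$. Then $W$ is copositive, and $q[\mu,\Sigma_0]\ge0$ by Step 3. We have
$$q[\mu,\mu\mu^T+\epsilon^2C]=(1-\epsilon^2)q(\mu)+\epsilon^2q[\mu,\Sigma_0]+\epsilon^2\zeta\,W\bullet(I+ee^T).$$
All three terms are nonnegative, and the last vanishes only if $W=0$. If their sum is zero, then $q$ is affine, nonnegative on the orthant and zero at $\mu>0$. So $q=0$. The moments are therefore interior, and $Z_P=Z_C$ by Proposition 3.1.

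Finally, Proposition 3.2 gives $Z_D\ge V(1/\sqrt2)$ at $\epsilon=1$. ∎

### 5.3. Project Network Problem

Three random activities suffice for a failure of monotonicity in a project network. Place activity 3 in series with a bridge whose paths have lengths $c_1+1$, $1+c_2$ and $c_1+c_2$. Add a parallel activity of length 2. The completion time is
$$Z(c)=\max\{2,\ c_1+c_3+1,\ c_2+c_3+1,\ c_1+c_2+c_3\}.$$
Let
$$q(c)=2+\tfrac14(c_1^2+c_2^2+c_3^2+2c_1c_3+2c_2c_3).$$
On the orthant, $q$ dominates the first three pieces, because $1+s^2/4\ge s$. For the last piece,
$$4(q-c_1-c_2-c_3)=(c_1+c_3-2)^2+(c_2+c_3-2)^2+c_3(4-c_3).$$
This is nonnegative for $c_3\le4$, and it is at least $c_3^2-4c_3+8>0$ for $c_3>4$.

Let $(\mu,\Sigma)$ be the moments of the uniform law on
$$0,\quad 2e_1,\quad 2e_2,\quad 2e_3,\quad e_1+e_3,\quad e_2+e_3,\quad 2e_1+2e_2.$$
We have $q=Z$ at these points, so $Z_P(\mu,\Sigma)=3$. A quadratic that is nonnegative on the orthant and vanishes at all seven points vanishes on the three axes, and then identically. The moments are thus interior. For $v=(1,1,-1)^T$ and small $s>0$, the pair $(\mu,\Sigma+svv^T)$ is feasible, and
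$$Z_P(\mu,\Sigma+svv^T)\le q[\mu,\Sigma+svv^T]=3-s/4.$$
Adding a common risk factor increases the variance of every random activity, yet shortens the worst-case expected completion time.

## 6. Conclusion

For nonnegative coefficients, a larger covariance matrix need not give a larger moment bound. It does so when $\theta\le1$, and, for interior moments, whenever the increment lies in $\mathcal{CP}_n+\mathcal{SDD}_n$. Neither the constant nor the cone can be enlarged. For the highest order statistic, the same constant separates an exact semidefinite formulation from NP-hardness.

Two questions remain open. Our hardness result near the threshold concerns exponentially small errors, so good approximations may exist for every fixed $\theta$. We also do not know whether the doubly nonnegative relaxation is exact for the maximum of uncorrelated nonnegative variables with arbitrary variances.
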